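# Optimal training curves for noisy-gradient algorithms in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

For Langevin dynamics in the pure spherical $p$-spin model, d'Ascoli, Refinetti and Biroli predicted that the best power-law learning rate schedule gives an excess loss of order $t^{-1/2}$ for $p=2$ and $t^{-2/5}$ for $p\ge3$. We determine how far these rates can be improved by an arbitrary algorithm with the same Gaussian gradient noise, of strength $T$. We measure the expected loss above the threshold energy at the points where gradients are taken, and we send the dimension to infinity before the time $t$. The best rates that hold at all times are $t^{-2/3}$ for $p=2$ and $t^{-1/2}$ for $p\ge3$. We also find the least cumulative excess loss, with its sharp constant. It is asymptotic to $\frac32(\pi T)^{2/3}t^{1/3}$ for $p=2$ and to $\frac4p\sqrt{(p-2)Tt}$ for $p\ge3$. If $t$ is not known in advance, these constants grow by factors of exactly $3^{1/3}$ and $\sqrt2$. The lower bounds assume nothing about the stability, memory or computing power of the algorithm.

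## Introduction

Decaying the learning rate is one of many ways to cope with gradient noise. An optimizer can also use momentum, grow its batches, precondition, or remember every gradient it has seen. An optimal schedule therefore need not give an optimal training curve.

D'Ascoli, Refinetti and Biroli [1] studied schedules $\eta(t)=\eta_0t^{-\beta}$ in random landscapes on the sphere. Balancing noise against relaxation, they predicted that the best choice is $\beta=1/2$ in the spherical Sherrington–Kirkpatrick (SK) model and $\beta=2/5$ in the $p$-spin model. In both cases the excess loss then decays as $t^{-\beta}$. Here we keep their landscapes and their noise, and optimize over all algorithms.

**Setup.** Fix an integer $p\ge2$ and rescale the sphere to unit radius. The loss per spin is $\ell=-H$, where $H$ is the centered Gaussian homogeneous polynomial on $\mathbb R^N$ with
$$\mathbb E\,H(x)H(x')=\frac{\langle x,x'\rangle^p}{pN}.$$
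There is no planted signal. As in [1], we compare the loss with the threshold
$$\ell_{\rm th}=-A,\qquad A=\frac{2\sqrt{p-1}}p,$$
which is the ground state energy when $p=2$.

Fix a noise strength $T>0$ and a time step $h>0$. At step $j$, an *algorithm* chooses a unit vector $x_j$ and receives
$$g_j=\nabla H(x_j)+\sqrt{\frac{2T}{hN}}\;\zeta_j,\tag{1}$$
where the $\zeta_j$ are independent standard Gaussian vectors. This is the Langevin noise of [1] averaged over a time $h$. The point $x_j$ may be any measurable function of the earlier answers and of independent randomness, and the rule may depend on $N$. The Euler scheme for the dynamics of [1], with any schedule and any step, is an algorithm in this sense. So are its variants with momentum, adaptive preconditioning or growing batches.

The *training curve* is $j\mapsto\mathbb E\ell(x_j)$. For $t=nh$, the *regret* is the area under its excess:
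$$R_N(t)=h\sum_{j\le n}\big(\mathbb E\ell(x_j)-\ell_{\rm th}\big),\qquad R(t)=\limsup_{N\to\infty}R_N(t).$$
As in [1], the loss is counted where the gradient is evaluated. Reporting it at a separate, averaged point is a different problem.

**Contributions.** Set
$$(\nu,\Gamma)=\Big(2,\ \frac{\pi^2T^2}2\Big)\ \text{ if }p=2,\qquad (\nu,\Gamma)=\Big(1,\ \frac{4(p-2)T}{p^2}\Big)\ \text{ if }p\ge3.$$
We show that reaching a small excess loss $\Gamma/P^\nu$ requires paying a regret of about $P$, and that this payment suffices. The optimal regret is therefore
$$\mathcal R(t)=\min_{P>0}\Big(P+\frac{\Gamma t}{P^\nu}\Big)=\Big(1+\frac1\nu\Big)(\nu\Gamma t)^{\mu},\qquad \mu=\frac1{\nu+1}.$$

**Theorem 1 (lower bound).** *For each $\delta\in(0,1)$ there is $C=C(p,T,\delta)$ such that every algorithm satisfies, for all $h>0$, $t=nh$ and $N\ge2n$,*
$$R_N(t)\ge(1-\delta)\mathcal R(t)-C-\frac{2tn}{\sqrt N}.$$

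For $h=1$, the last term stays bounded up to $t=N^{1/4}$.

**Theorem 2 (sharp constants).** *Fix $p,T,h$ and $\varepsilon>0$.*

1. *For every large $t$, some algorithm has $R(t)\le(1+\varepsilon)\mathcal R(t)$.*
2. *Some single algorithm has $R(t)\le(1+\varepsilon)(\nu+1)^{\mu}\mathcal R(t)$ for all large $t$.*
3. *Every algorithm has $\limsup_{t\to\infty}R(t)/\mathcal R(t)\ge(\nu+1)^\mu$.*

**Theorem 3 (best training curve).** *Fix $p,T,h$. There are an algorithm and a constant $C$ such that, for all $n\ge1$ and $t=nh$,*
$$\limsup_{N\to\infty}\mathbb E\ell(x_n)-\ell_{\rm th}\le Ct^{-\nu/(\nu+1)}.$$
*No algorithm makes the left side $o(t^{-\nu/(\nu+1)})$.*

| | $p=2$ | $p\ge3$ |
|---|---|---|
| Excess loss, best power-law schedule (predicted in [1]) | $t^{-1/2}$ | $t^{-2/5}$ |
| Excess loss, best algorithm | $t^{-2/3}$ | $t^{-1/2}$ |
| Least regret, $t$ known | $\frac32(\pi T)^{2/3}t^{1/3}$ | $\frac4p\sqrt{(p-2)Tt}$ |
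| Extra factor, $t$ unknown | $3^{1/3}$ | $\sqrt2$ |

**Related work.** The threshold energy goes back to Cugliandolo and Kurchan [2]. It is approached by low-temperature Langevin dynamics [3], by Hessian descent [4] and by incremental message passing [5], and stable algorithms cannot pass it [6]. These results identify the attainable loss, but not the optimal rate of approach under noise. Our constructions borrow the idea of orthogonal increments from [4, 5].

Optimal schedules for a known horizon have recently been found in power-law regression models [7, 8], and horizon-free schedules are studied in [9]. For quadratic problems, iterations with memory can accelerate noisy gradient methods [10, 11]. Lower bounds for exact adaptive queries are known for spiked matrices [12] and spiked tensors [13]. We know of no earlier determination of the regret exponent in the present models, for any $p$.

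Our starting point is the Gaussian conditioning technique [14]. It has been used to analyze general first-order methods [15] and gradient span algorithms on Gaussian random functions [16]. Lemma 1 is a version for noisy gradients and arbitrary algorithms. Relating regret to accumulated posterior variance is a standard idea in bandit theory [17]. The new ingredients are a sharp inequality between loss and information (Lemma 2) and explorations that attain it. All the proofs are given below.

## 1 What a noisy gradient reveals

We work in a slightly wider setting than (1). An *experiment* is a sequence of observations
$$g_j=\nabla H(X_j)+\sigma_j\zeta_j/\sqrt N.$$
The $\sigma_j>0$ are deterministic, and $X_j\ne0$ is measurable with respect to $\mathcal F_{j-1}$, the $\sigma$-field generated by $g_1,\dots,g_{j-1}$ and independent randomness. Equation (1) is the case $X_j=x_j$, $\sigma_j^2=2T/h$.

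Starting from $K_0(x,x')=\langle x,x'\rangle^{p-1}$, define
$$\kappa_j=K_{j-1}(X_j,X_j),\qquad y_j(x)=\frac{K_{j-1}(X_j,x)}{\sqrt{\kappa_j+\sigma_j^2}},\qquad K_j(x,x')=K_{j-1}(x,x')-y_j(x)y_j(x').\tag{2}$$
These are the posterior covariances of a scalar Gaussian field with covariance $K_0$, observed at the $X_j$ with noise variances $\sigma_j^2$. In particular, each $K_j$ is positive semidefinite. By induction, $y_j(x)$ is a linear combination of the $\langle X_i,x\rangle^{p-1}$ with $i\le j$.

**Lemma 1.** *For $j\le N/2$ there are $\mathcal F_j$-measurable unit vectors $e_j$, orthogonal to $W_j=\operatorname{span}(X_1,\dots,X_j,e_1,\dots,e_{j-1})$, with the following property. Define the gap*
$$\mathcal E_m(x)=A|x|^p-\sum_{j\le m}y_j(x)\langle x,e_j\rangle.$$
*If $m\le N/2$ and $x$ is an $\mathcal F_m$-measurable unit vector, then*
$$\big|\mathbb E\ell(x)-\ell_{\rm th}-\mathbb E\,\mathcal E_m(x)\big|\le 2m/\sqrt N.$$

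The proof is in App. A. The vector $e_j$ is the unpredicted part of $g_j$, projected and normalized, and it is computed by linear algebra.

The gap is homogeneous of degree $p$. If $\Pi_j$ is the orthogonal projection on $W_j$, then
$$y_i(x)=y_i(\Pi_jx)\qquad(i\le j).\tag{3}$$
Throughout, we write
$$a(q)=\sqrt{p-1}\,q^{p/2-1},\qquad a_1=a(1),$$
so that $(q^{p-1})'=a(q)^2$ and $\int_0^qa=Aq^{p/2}$.

## 2 The trade-off between loss and information

Measure the information collected so far by
$$k_m=\sum_{j\le m}\frac{\kappa_j}{\sigma_j^2},\qquad P_m=\frac{Tk_m}{a_1}.$$

**Lemma 2.** *For each $\delta\in(0,1)$ there is $C=C(p,T,\delta)$ such that, in every experiment and for every unit vector $x$,*
$$\mathcal E_m(x)\ge(1-\delta)\left[\frac{K_m(x,x)}{2a_1}+\frac{\Gamma}{(P_m+C)^\nu}\right].\tag{4}$$

The first term says that a query is informative only if its loss is high. The second says that low loss requires much information. The inequality holds for every realization, and it implies $\mathcal E_m\ge0$.

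**Reduction to a control problem.** Fix $x$, and write $y_j=y_j(x)$ and $r_j=\sum_{i\le j}y_i^2$. Let $q_j=|\Pi_jx|^2$ for $j\le m$, and $q_{m+1}=1$. The orthogonality in Lemma 1 gives $\langle x,e_j\rangle^2\le q_{j+1}-q_j$.

By (3), $d_j:=K_j(\Pi_jx,\Pi_jx)=q_j^{p-1}-r_j$, and this is nonnegative. Cauchy–Schwarz for $K_{j-1}$ gives $y_j^2(\kappa_j+\sigma_j^2)\le\kappa_j(d_j+y_j^2)$, that is,
$$y_j^2\le d_j\kappa_j/\sigma_j^2.$$

Let $q,r,k$ be the piecewise linear functions on $[0,m+1]$ that vanish at $0$ and take the values $q_j,r_{j-1},k_{j-1}$ at each integer $j\ge1$. Put $D=q^{p-1}-r$. On $[j,j+1]$ with $j\ge1$ we have $D\ge d_j$. Hence
$$D\ge0,\qquad r'\le Dk',\qquad D(m+1)=K_m(x,x)=:\kappa,\qquad \mathcal E_m(x)\ge A-\int\sqrt{q'r'}.\tag{5}$$

Since $r=0$ wherever $q=0$, we may restrict all integrals to $\{q>0\}$. Set
$$\varphi=\sqrt{a(q)q'},\qquad\psi=\sqrt{r'/a(q)}.$$
Then $\int\varphi^2=A$. Using $r'=a(q)^2q'-D'$ and integrating by parts,
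$$\int\psi^2=A-\frac\kappa{a_1}-I,\qquad I=\int D\,\frac{a'(q)\,q'}{a(q)^2}.$$
There is no boundary term at $q=0$, because $D/a(q)\le q^{p/2}/a_1$. Therefore
$$2\mathcal E_m(x)\ge\frac{\kappa}{a_1}+S+I,\qquad S=\int(\varphi-\psi)^2.\tag{6}$$

### 2.1 Sherrington–Kirkpatrick model

Here $a=1$, $I=0$, $D'=\varphi^2-\psi^2$ and $\int\psi^2=1-\kappa$. We may assume $\delta\le1/4$. For $0\le v\le k_m$, define
$$w(v)=(1-\delta)\,\omega\cot\big(\omega(v+1/\delta)\big),\qquad\omega=\frac\pi{k_m+2/\delta}.$$
This function satisfies $|w|\le\delta$ and $-w'=(1-\delta)\omega^2+w^2/(1-\delta)$.

Evaluate $w$ and $w'$ along $k$. Integration by parts and (5) give
$$\int w\,(\varphi^2-\psi^2)=w(k_m)\kappa+\int(-w')\,k'D\ge-\delta\kappa+\int(-w')\,\psi^2.$$
Minimizing over $\varphi$ shows that, pointwise,
$$(\varphi-\psi)^2-w(\varphi^2-\psi^2)\ge-\frac{w^2}{1-w}\psi^2\ge-\frac{w^2}{1-\delta}\psi^2.$$
Adding the two bounds yields $S\ge-\delta\kappa+(1-\delta)\omega^2(1-\kappa)$. Since $\omega^2\le\pi^2\delta^2/4\le\delta$, inequality (6) becomes
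$$\mathcal E_m(x)\ge(1-2\delta)\left[\frac\kappa2+\frac{\pi^2}{2(k_m+2/\delta)^2}\right].$$
As $P_m=Tk_m$, this is (4) after renaming $\delta$.

### 2.2 The $p$-spin model

For $p\ge3$, put $\Lambda=\int_0^1\sqrt{a'(q)}\,dq$, so that $\Lambda^2=8a_1(p-2)/p^2$. Fix $q_*\in(0,1)$ and let $L=\log(a_1/a(q_*))$. Integrating over $\{q\ge q_*\}$,
$$(1-q_*^{p/4})\Lambda=\int\frac{\sqrt{a'}}a\,\varphi^2=\int\frac{\sqrt{a'}}a\,\varphi\psi+\int\frac{\sqrt{a'}}a\,\varphi(\varphi-\psi).$$

By (5), $\varphi\psi\le\sqrt{q'Dk'}$, so Cauchy–Schwarz bounds the first term by $\sqrt{Ik_m}$. It bounds the second by $\sqrt{LS}$, because $\int a'q'/a=L$. One more application gives
$$S+I\ge\frac{(1-q_*^{p/4})^2\Lambda^2}{k_m+L}.$$
Now $T\Lambda^2/(2a_1)=\Gamma$. Taking $q_*$ small and using (6) proves (4), with $C=TL/a_1$. This completes the proof of Lemma 2. ∎

### 2.3 From the trade-off to the regret

For the observations (1), we have $P_j-P_{j-1}=h\kappa_j/(2a_1)$. Apply (4) to $x_j$ with $m=j-1$, and sum over $j$:
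$$h\sum_{j\le n}\mathcal E_{j-1}(x_j)\ge(1-\delta)\Big[P_n+h\sum_{j\le n}\frac\Gamma{(P_j+C)^\nu}\Big].\tag{7}$$
Since $P_j\le P_n$, the bracket is at least $\mathcal R(t)-C$. Taking expectations and applying Lemma 1 proves Theorem 1. The last sentence of Theorem 3 follows by summing the training curve. ∎

## 3 Reaching the bound: exploring and cooling

An algorithm that attains (4) must collect information quickly, at the lowest possible loss per unit. It must then convert that information into a point whose posterior variance is small.

### 3.1 Building blocks

Let $X_1=e_0$ be a fixed unit vector. From now on, $X_j$ is a combination of $e_0,\dots,e_{j-1}$ with deterministic coefficients. These vectors form an orthonormal basis of $W_j$, so the quantities in (2) are deterministic on such combinations. For $x\in W_{m+1}$, the gap $\mathcal E_{m'}(x)$ is the same for all $m'\ge m$, and we write $\mathcal E(x)$.

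By Lemma 1, the expected excess loss of $x/|x|$ tends to the *normalized gap* $\mathcal E(x)/|x|^p$ as $N\to\infty$. Our algorithms may stop moving after $N/2$ observations, which does not affect any limit.

**Queries.** A query with *gain* $\gamma\in(0,1)$ uses $\sigma_j^2=\kappa_j(1-\gamma)/\gamma$. Then
$$y_j(x)=\sqrt{\gamma/\kappa_j}\;K_{j-1}(X_j,x).$$
To implement it with (1), query $X_j/|X_j|$ exactly $\lceil2T|X_j|^{2p-2}/(h\sigma_j^2)\rceil$ times. Average the answers, multiply by $|X_j|^{p-1}$, and add independent noise to bring the variance up to $\sigma_j^2/N$. The *cost* of the query, meaning its regret as $N\to\infty$, is at most
$$\frac{2T\gamma}{1-\gamma}\,\frac{|X_j|^{p-2}\,\mathcal E(X_j)}{\kappa_j}+h\,\frac{\mathcal E(X_j)}{|X_j|^p}.\tag{8}$$

**Steps.** For $x,x'\in W_j$, equations (2) and (3) give
$$K_j(x+ce_j,\,x'+c'e_j)=K_{j-1}(x,x')-y_j(x)y_j(x')+\big(\langle x,x'\rangle+cc'\big)^{p-1}-\langle x,x'\rangle^{p-1}.\tag{9}$$

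Let $x\in W_j$ have squared norm $q>0$, variance $D=K_{j-1}(x,x)$, and $y=y_j(x)>0$. A *step of slope* $\theta>-1$ replaces $x$ by $x_+=x+ce_j$, where $c>0$ solves
$$(q+c^2)^{p-1}-q^{p-1}=(1+\theta)y^2.$$
By (9), the new variance is $D_+=D+\theta y^2$. If $x$ is itself the query, then $y^2=\gamma D$ and $D_+=(1+\gamma\theta)D$.

**Lemma 3.** *For some $\bar a\in[a(q),a(q+c^2)]$,*
$$\mathcal E(x_+)-\mathcal E(x)\le\frac{(1+\theta)(D_+-D)}{2\bar a}.$$

*Proof.* Let $\bar a^2$ be the mean of $a^2$ on $[q,q+c^2]$, and let $s=\sqrt{1+\theta}$, so that $\bar ac=sy$. By Cauchy–Schwarz,
$$\mathcal E(x_+)-\mathcal E(x)=\int_q^{q+c^2}a-cy\le\bar ac^2-cy=\frac{\theta y^2}{\bar a}\,\frac s{1+s}.$$
The difference $s^2/2-s/(1+s)$ has the sign of $\theta$, which gives the claim. ∎

**Cooling.** Fix $\delta\in(0,1/2)$. Starting from $x$, repeatedly query the current point with gain $1/2$ and take a step of slope $-\delta$. Stop as soon as the variance is at most $\delta D$.

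**Lemma 4.** *The endpoint $x^\flat$ has squared norm $q^\flat\ge q$ and satisfies*
$$(q^\flat)^{p-1}\le q^{p-1}+\frac D\delta,\qquad \mathcal E(x^\flat)\le\mathcal E(x)-\frac{(1-\delta)^2D}{2a(q^\flat)}.$$
*The cost is bounded in terms of $p,T,h,\delta$ and upper bounds on $D/q^{p-1}$ and $q^{p/2-1}\mathcal E(x)/D$.*

*Proof.* Each step multiplies the variance by $1-\delta/2$, so the number of steps depends only on $\delta$. The total drop in variance lies between $(1-\delta)D$ and $D$, and $q^{p-1}$ increases by $(1-\delta)/\delta$ times this drop. Summing Lemma 3 gives the bound on the gap. Every queried point has gap at most $\mathcal E(x)$ and variance above $\delta D$, so (8) bounds the cost. ∎

### 3.2 Optimal exploration

**Proposition 5.** *Fix $p,T,h$ and $\varepsilon>0$. There is an infinite sequence of queries with the following property. For every large $P$, an initial segment, whose length is nondecreasing in $P$, costs at most $(1+\varepsilon)P$. This segment, followed by further queries of cost $O(1)$, produces a point with normalized gap at most $(1+\varepsilon)\Gamma/P^\nu$.*

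The proof is in App. B. In the SK model, we query a single path whose variance grows slowly. We then recombine its increments with a sine profile, as in the Lanczos method, and cool the result.

In the $p$-spin model, the nonlinear kernel prevents this recombination. We instead maintain a candidate point and send out short probes from it, whose variance grows far beyond the candidate's. The probes reveal nearly what the candidate needs, at nearly the minimal price.

**Proof of Theorem 2(1).** Apply Proposition 5 with the $P$ that minimizes $P+\Gamma t/P^\nu$, and then stay at the final point. All gaps are nonnegative, so
$$R(t)\le(1+\varepsilon)P+O(1)+(1+\varepsilon)\Gamma t/P^\nu,$$
whether or not the exploration ends before time $t$. Renaming $\varepsilon$ gives the claim. ∎

Parts 2 and 3 of Theorem 2 are proved in App. C, and the algorithms for Theorem 3 are in App. D.

## Conclusion

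In the signal-free landscapes of [1], the predicted exponents $1/2$ and $2/5$ can be raised to $2/3$ and $1/2$, and no algorithm with the same gradient noise can raise them further. The difference between the two models is the term $I$ in (6). It vanishes for a quadratic loss, while for $p\ge3$ it charges the final point for uncertainty at every earlier stage of the exploration.

Our algorithms use their past gradients and the known covariance of the landscape, so they are not learning rate schedules. We have not determined the best regret within the class of schedules, nor treated planted signals or mixed models.

## A Proof of Lemma 1

**Fixed queries.** First let the $X_i$ be deterministic. Write $g_j-\mathbb E[g_j\mid g_1,\dots,g_{j-1}]=\Sigma_j^{1/2}z_j$, where $\Sigma_j/N$ is its covariance. The $z_j$ are independent with law $\mathcal N(0,I/N)$, and
$$\mathbb E[H(x)\mid g_1,\dots,g_m]=\sum_{j\le m}\langle b_j(x),z_j\rangle,\qquad b_j(x)=N\operatorname{Cov}(H(x),z_j).\tag{10}$$
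Comparing variances gives $\sum_j|b_j(x)|^2\le1/p$ for unit $x$.

Let $v$ be a unit vector orthogonal to $X_1,\dots,X_j$. Differentiating the covariance of $H$ gives, for $i,l\le j$ and any $v'$,
$$N\operatorname{Cov}(\langle v,g_i\rangle,\langle v',g_l\rangle)=\langle v,v'\rangle\big(K_0(X_i,X_l)+\sigma_i^2\delta_{il}\big),$$
$$N\operatorname{Cov}(\langle v,g_i\rangle,H(x))=\langle v,x\rangle K_0(X_i,x).$$
Thus $(\sqrt N\langle v,g_i\rangle)_{i\le j}$ is independent of the components of $g_1,\dots,g_j$ orthogonal to $v$. It is distributed as the scalar observations behind (2), and $\sqrt N\langle v,z_j\rangle$ is its last normalized innovation. It follows that
$$\langle b_j(x),v\rangle=y_j(x)\langle x,v\rangle.\tag{11}$$

**Adaptive queries.** Given the independent randomness, the likelihood of $H$ is proportional to $\prod_i\exp(-N|g_i-\nabla H(X_i)|^2/2\sigma_i^2)$. This is the likelihood for fixed queries at the realized points. Hence (10) and (11) remain true, and $z_j$ has law $\mathcal N(0,I/N)$ conditionally on $\mathcal F_{j-1}$. Both sides of (10) are polynomials in $x$, so we may substitute an $\mathcal F_m$-measurable point.

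Let $z_j^\perp$ be the projection of $z_j$ on $W_j^\perp$, and set $e_j=z_j^\perp/|z_j^\perp|$. The space $W_j$ is $\mathcal F_{j-1}$-measurable and has dimension less than $2j\le N$. Therefore
$$\mathbb E|z_j-e_j|^2\le\frac{2j}N+\mathbb E\big(|z_j^\perp|^2-1\big)^2\le\frac{2j}N+\frac2N+\Big(\frac{2j}N\Big)^2\le\frac{6j}N.$$
By (11), replacing $z_j$ with $e_j$ in (10) gives $\sum_jy_j(x)\langle x,e_j\rangle$. By Cauchy–Schwarz, the error is at most $(\sum_j|z_j-e_j|^2/p)^{1/2}$, uniformly over unit $x$. Its expectation is at most $2m/\sqrt N$. ∎

## B Proof of Proposition 5

### B.1 Sherrington–Kirkpatrick model

Fix a gain $\gamma$. Implied constants may depend on $\gamma$.

**The queries.** Obtain $X_{j+1}=X_j+F_je_j$ from $X_j$ by a step of slope $1/(\gamma j)$. Since $\kappa_1=1$, we get
$$\kappa_j=j,\qquad F_j^2=\gamma j+1,\qquad|X_j|^2\asymp j^2.$$
Lemma 3 gives $\mathcal E(X_j)\le j/2+O(1+\log j)$. By (8), the first $m$ queries cost at most $(1+o(1))T\gamma m/(1-\gamma)$.

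**The candidate.** Consider $M=\sum_{j=1}^mc_je_j$ and write $y_j=y_j(M)$, so that $y_1=0$. By (9), the numbers $\rho_j=K_{j-1}(X_j,\Pi_jM)=\sqrt{j/\gamma}\,y_j$ satisfy $\rho_{j+1}=(1-\gamma)\rho_j+F_jc_j$. Equivalently,
$$\sqrt{j+1}\,y_{j+1}=(1-\gamma)\sqrt j\,y_j+\sqrt{\gamma(\gamma j+1)}\,c_j.$$
Choose the $c_j$ so that this recursion gives $y_j=\sin(\pi(j-1)/m)$ for $1\le j\le m+1$.

Put $\Delta_j=y_{j+1}-y_j$. Solving for $c_j$ and expanding the square roots,
$$c_j=\big(\gamma^{-1}+O(j^{-1})\big)\Delta_j+\big(1+O(j^{-2})\big)y_j.$$
Since $|\Delta_j|\le\pi/m$ and $0\le y_j\le\pi j/m$, this reads
$$c_j-y_j=\Delta_j/\gamma+O\big(1/(jm)\big).$$

Summing over $j\le m$, we have $\sum y_j^2=m/2$, $\sum\Delta_j^2\sim\pi^2/(2m)$ and $2\sum y_j\Delta_j=-\sum\Delta_j^2$. Consequently
$$S:=\sum(c_j-y_j)^2\sim\frac{\pi^2}{2\gamma^2m},\qquad D:=K_m(M,M)=S+2\sum y_j(c_j-y_j)=O(1/m).$$
The definitions of the norm and the gap now give
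$$|M|^2=\frac m2+D,\qquad\mathcal E(M)=\sum c_j(c_j-y_j)=\frac{S+D}2.\tag{12}$$

**Cooling.** If $D\le\delta/m$, keep $M$. Otherwise cool it, which costs $O(1)$ for fixed $\delta$ by Lemma 4. In both cases, the final gap is at most $S/2+O(\delta/m)$, with a constant independent of $\delta$. The normalized gap is then at most
$$\big(1+O(\delta)+o(1)\big)\frac{\pi^2}{2\gamma^2m^2}=\big(1+O(\delta)+o(1)\big)\frac\Gamma{(T\gamma m)^2}.$$
To conclude, choose $\gamma$ small, then $\delta$ small, and take $m=\lceil P/(T\gamma)\rceil$. ∎

### B.2 The $p$-spin model

Fix a gain $\gamma$, a block length $m$ and a slope $\theta\in(0,1)$, and put $B=\gamma m$. Let $\chi=3p/4-1$ and $f(q)=q^{p-1}-q^\chi$. The function $f$ increases on $[1,\infty)$.

**The construction.** We maintain a candidate $M_j$, starting from $M_1=e_0$. Write $q_j=|M_j|^2$ and $y_j=y_j(M_j)$. Set $M_{j+1}=M_j+c_je_j$, where $c_j\ge0$ solves
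$$f(q_{j+1})=f(q_j)+y_j^2.$$
By (9), this keeps the variance $K_{j-1}(M_j,M_j)$ equal to $q_j^\chi$.

Queries come in blocks of length $m$. At the start of a block, $X_j=M_j$. Within the block, $X_{j+1}=X_j+F_je_j$ is a step of slope $\theta$.

Put $\rho_j=K_{j-1}(X_j,M_j)$, so that $y_j=\sqrt{\gamma/\kappa_j}\,\rho_j$. At the start of a block, $\rho_j=q_j^\chi$. Within it, (9) gives
$$\rho_{j+1}=(1-\gamma)\rho_j+\big(\langle X_j,M_j\rangle+F_jc_j\big)^{p-1}-\langle X_j,M_j\rangle^{p-1}.\tag{13}$$
All coefficients are nonnegative, so $y_j>0$. Cauchy–Schwarz gives $y_j^2\le\gamma q_j^\chi$, with equality at the start of each block. Hence $q_j\to\infty$ and $q_{j+1}/q_j\to1$.

**The gap of the candidate.** By the mean value theorem, the move from $M_j$ to $M_{j+1}$ is a step of slope $\chi/((p-1)\tilde q^{\,p/4}-\chi)$ for some $\tilde q\ge q_j$. This slope is positive and tends to zero. Summing Lemma 3,
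$$\mathcal E(M_j)\le(1+o(1))\int_1^{q_j}\frac{d(q^\chi)}{2a(q)}=(1+o(1))\,\frac{3p-4}{2pa_1}\,q_j^{p/4}.\tag{14}$$

Now $q^\chi/(2a(q))=q^{p/4}/(2a_1)$ and $q^\chi/q^{p-1}\to0$. By Lemma 4, cooling $M_j$ therefore costs $O(1)$ and leaves a normalized gap of at most
$$\Big(\frac{p-2}p+\delta+o(1)\Big)\frac{q_j^{-p/4}}{a_1}.\tag{15}$$

**Progress in one block.** Consider a block that starts at squared norm $q$, with variance $D=q^\chi$, and let $q\to\infty$. Its queries have variances $(1+\gamma\theta)^iD$ for $0\le i<m$. Since $D=o(q^{p-1})$, the quantities $|X_j|^2$, $|M_j|^2$ and $\langle X_j,M_j\rangle$ all remain $(1+o(1))q$ during the block. Hence
$$a(q)F_j\sim\sqrt{(1+\theta)\gamma\kappa_j},\qquad a(q)c_j\sim y_j.$$

The difference of powers in (13) is thus asymptotic to $a(q)^2F_jc_j\sim\gamma\sqrt{1+\theta}\,\rho_j$. It follows that
$$\frac{y_{j+1}}{y_j}\to\frac{1-\gamma+\gamma\sqrt{1+\theta}}{\sqrt{1+\gamma\theta}}\ge1-\frac{\gamma\theta^2}8.$$
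The block starts with $y_j^2=\gamma D$, so it increases $f(q)$ by at least $(1-B\theta^2/4-o(1))BD$.

We have $f'(q)\sim a_1^2q^{p-2}$. The block therefore increases $q^{p/4}$ by at least $(1-B\theta^2/4-o(1))\,pB/(4a_1^2)$. After $n$ blocks,
$$q^{p/4}\ge\Big(1-\frac{B\theta^2}4-o(1)\Big)\frac{pBn}{4a_1^2}.\tag{16}$$

**Cost of one block.** By (14), the starting point has gap at most $2D/a(q)$ when $q$ is large. Lemma 3 then gives
$$\mathcal E(X_j)\le\frac{2D+(1+\theta)\kappa_j/2}{a(q)}.$$
Insert this in (8), whose second term is $o(1)$. Using $\sum_i(1+\gamma\theta)^{-i}\le2/(\gamma\theta)$, we find that the block costs at most
$$\frac{TB}{(1-\gamma)a_1}\Big(1+\theta+\frac8{B\theta}\Big)+o(1).\tag{17}$$

**Choice of parameters.** Take $\gamma$ and $\delta$ small, then $m$ so large that $B$ is large, and set $\theta=B^{-3/4}$. The numbers $\theta$, $B\theta^2$ and $1/(B\theta)$ are then all small. Use $n=\lceil a_1P/(TB)\rceil$ blocks. By (17), they cost at most $(1+\varepsilon)P$. By (15) and (16), the normalized gap after cooling is at most
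$$(1+\varepsilon)\frac{4(p-2)a_1}{p^2Bn}\le(1+\varepsilon)\frac\Gamma P.\qquad∎$$

## C Unknown horizon

**Proof of Theorem 2(2).** Put
$$Q_i=(1+\varepsilon)^i,\qquad\tau_i=\frac{Q_i^{\nu+1}}{\nu(\nu+1)\Gamma}.$$
Starting from a large index $i_0$, epoch $i$ has three parts:

1. Extend the exploration of Proposition 5 to the segment for $P=Q_i$.
2. Run the additional queries that produce the final point.
3. Stay at that point for a time $\tau_{i+1}-\tau_i$, rounded up to a multiple of $h$.

Later epochs ignore the answers obtained in parts 2 and 3. Each segment with its additional queries is thus an experiment in its own right, and Proposition 5 applies to it.

At any time $t$ in epoch $i$, we have $t\ge\tau_i-\tau_{i_0}$ and
$$R(t)\le(1+\varepsilon)Q_i+O(i)+(1+\varepsilon)\sum_{l\le i}(\tau_{l+1}-\tau_l)\frac{\Gamma}{Q_l^{\nu}}.$$
The $l$-th term of the sum is $(1+O(\varepsilon))\,\varepsilon Q_l/\nu$. Hence $R(t)\le(1+O(\varepsilon))(1+1/\nu)Q_i$ for large $i$. Finally, $(1+1/\nu)Q_i=(\nu+1)^\mu\mathcal R(\tau_i)$, and renaming $\varepsilon$ gives the claim. ∎

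**Proof of Theorem 2(3).** Since $0\le\kappa_j\le1$, we can pass to a subsequence of dimensions along which each $\mathbb EP_j$ converges to a limit $\bar P_j$. Lemma 1, (7) and Jensen's inequality give, for $t=nh$,
$$R(t)\ge(1-\delta)(\bar P_n+V_n),\qquad V_n=h\sum_{j\le n}\frac\Gamma{(\bar P_j+C)^\nu}.$$

Suppose that $R(t)\le(1-\delta)C_*t^\mu$ for all large $t$, and let $v=\liminf V_n/t^\mu\in[0,C_*]$. For every $C'>C_*-v$, we eventually have $\bar P_n+C\le C't^\mu$. Since $\nu\mu=1-\mu$, summing gives $v\ge\Gamma/(\mu C'^\nu)$. Letting $C'$ decrease to $C_*-v$ and using the AM–GM inequality,
$$(\nu+1)\Gamma\le v(C_*-v)^\nu\le\nu^\nu\Big(\frac{C_*}{\nu+1}\Big)^{\nu+1}.$$
This says that $C_*\ge(\nu+1)^\mu\mathcal R(1)$. Let $\delta\to0$. ∎

## D Low loss at every step

We prove the upper bound in Theorem 3, using gain $1/2$ throughout.

**The $p$-spin model.** Use App. B.2 with blocks of length one, so that every query is the candidate itself. Then $f(q_{j+1})-f(q_j)=q_j^\chi/2$, which gives $q_j^{p/4}\asymp j$. By (14), query $j$ has normalized gap $O(1/j)$. It lasts a time $O(1+q_j^{p-1}/q_j^\chi)=O(j)$. During query $j$ we therefore have $t=O(j^2)$, and the gap is $O(t^{-1/2})$.

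**Sherrington–Kirkpatrick model.** The queries $X_j$ of App. B.1 have normalized gap $O(1/j)$, which is not small enough. We obtain the same observations from points of lower loss.

Let $Z_j=jM$, where $M\in W_j$ is the candidate of App. B.1 with $m=j-1$. By (12),
$$|Z_j|^2\asymp j^3,\qquad\mathcal E(Z_j)=O(j).$$
Recall that $|X_j|^2\asymp j^2$ and $\mathcal E(X_j)=O(j)$. For $p=2$, the gap is a nonnegative quadratic form. Hence, for large $j$,
$$|Z_j\pm X_j|^2\asymp j^3,\qquad\mathcal E(Z_j\pm X_j)\le2\mathcal E(Z_j)+2\mathcal E(X_j)=O(j).$$

For these $j$, measure $\nabla H$ at the two points $Z_j\pm X_j$, each with noise variance $2j/N$ per coordinate. Keep only half the difference of the answers. Since $\nabla H$ is linear, this is an observation of $\nabla H(X_j)$ with $\sigma_j^2=j$, exactly as App. B.1 requires. For the finitely many smaller $j$, query $X_j$ directly.

The points $Z_j\pm X_j$ are measurable with respect to the retained observations, so Lemma 1 applies to them. They have normalized gap $O(j^{-2})$, and the two measurements last a time $O(j^3/j)=O(j^2)$. During round $j$ we therefore have $t=O(j^3)$, and the gap is $O(t^{-2/3})$. ∎
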